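\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\h}{\widehat}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\Box$\bigskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\Large\bf Adaptive Wavelet Empirical Bayes Estimation:\\
a Short Proof of the Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the adaptive risk bound of Benhaddou
and Pensky for the wavelet empirical Bayes estimator. The estimator, the Lepski
rule that selects its resolution level and the constant in that rule are left
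unchanged. The proof inserts the wavelet coefficients of a Taylor polynomial of
the Bayes rule into the empirical linear system and bounds the residual on a
single event. It uses no moment inequalities and no expansion of the population
solution, and the only result it quotes is Bernstein's inequality. The same
argument lowers the power of the logarithm in the rate and allows a threshold
that involves no unknown quantities.
\end{abstract}

\section{Introduction}

Empirical Bayes (EB) methods, which go back to Robbins (1955), use the outcomes
of earlier experiments to imitate a Bayes rule whose prior is unknown. Let
$(X_i,\theta_i)$, $i\ge1$, be independent pairs with density
$q(x|\theta)g(\theta)$, where $q$ is known and $g$ is not. The statistician sees
$X_1,\dots,X_n$ and a new value $X_{n+1}=y$. Under squared loss, the Bayes
estimator of $\theta_{n+1}$ is
\[
t(y)=\frac{\Psi(y)}{p(y)},\qquad
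p(y)=\int q(y|\theta)g(\theta)\,d\theta,\qquad
\Psi(y)=\int\theta\,q(y|\theta)g(\theta)\,d\theta .
\]
The posterior risk of an EB estimator $\h t(y)$ exceeds that of $t(y)$ by
$\EE|\h t(y)-t(y)|^2$. Here $y$ is fixed and the expectation is over
$X_1,\dots,X_n$.

One line of work avoids estimating $\Psi$ and $p$ separately and fits $t$ by
least squares. Robbins (1983) did so with linear functions, Pensky and Ni (2000)
with polynomials, and Pensky and Alotaibi (2005) with scaling functions at a
resolution level $m$. Benhaddou and Connell (2021) later used Laguerre functions.
The best level $m$ depends on the smoothness of $p$ and $\Psi$. Benhaddou and
Pensky (2013), referred to below as BP, selected it by the method of Lepski
(1991) and Lepski, Mammen and Spokoiny (1997). Their Theorem~3 shows that not
knowing the smoothness costs at most a factor $\log n$.

The only proof of that theorem known to us is the original one. It rests on
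seven lemmas, which include moment bounds up to order eight, perturbation bounds
for inverse matrices, and a bias bound for whose proof the reader is sent to
Pensky and Alotaibi (2005). The objective of this paper is to prove the whole
theorem, bias bound included, from one application of Bernstein's inequality and
one algebraic identity.

The devices that we combine are known. Comparing a least squares fit with a
polynomial through the normal equations is standard in local polynomial
regression (see Goldenshluger and Nemirovski (1997), or Lemma~1 of Ga\"iffas
(2005)). Bounding the inverse of a band matrix through its powers is the idea of
Demko, Moss and Smith (1984). The enlarged index set that makes this idea useful
here is due to Pensky and Alotaibi (2005), whose treatment of the population
system we know only from the outline in BP. The deterministic view of Lepski's
rule is that of Math\'e (2006), and our Lemma~\ref{lem:event} is a version of
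Lemma~5 of BP.

Section~\ref{sec:alg} recalls the estimator and Section~\ref{sec:err} bounds its
error at each level. Section~\ref{sec:lep} states the main theorem.
Section~\ref{sec:low} comments on the lower bound of BP, which is a separate
result, and Section~\ref{sec:disc} compares the two proofs. All proofs are
collected in Section~\ref{sec:proofs}.

\section{Construction of the EB estimator}\label{sec:alg}

Let $\ph$ be a bounded scaling function, so that its integer translates are
orthonormal and $\int\ph=1$. Suppose that $\ph$ vanishes outside $[M_1,M_2]$ and
that, for some integer $s\ge2$ and every polynomial $Q$ of degree at most $s-1$,
\begin{equation}\label{repro}
\sum_{k\in\ZZ}\ph(z-k)\int Q(x)\ph(x-k)\,dx=Q(z),\qquad z\in\mathbb R.
\end{equation}
Write $L=M_2-M_1$, $C_\ph=\sup_z\sum_k|\ph(z-k)|$ and
$\ph_{m,k}(x)=2^{m/2}\ph(2^mx-k)$. At level $m$, introduce the nested sets
\[
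K_i=\{k\in\ZZ:\ 2^my-M_2-iL\le k\le 2^my-M_1+iL\},\qquad 0\le i\le s.
\]
Vectors and matrices are indexed by $K=K_s$, which is the set $K_{m,y}$ of BP.
Let $M\le(2s+1)L+1$ be the largest size of $K$ over all $m$. The symbol
$\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a
matrix.

The least squares fit of $\theta$ by $\sum_{k\in K}a_k\ph_{m,k}(X)$ has normal
equations $Ba=c$, where
\[
B_{j,k}=\int\ph_{m,j}(x)\ph_{m,k}(x)p(x)\,dx,\qquad
c_k=\int\ph_{m,k}(x)\Psi(x)\,dx.
\]
The construction requires known functions $u_{m,k}$ with
$\EE u_{m,k}(X_1)=c_k$. BP obtain them by solving
$\int q(x|\theta)u_{m,k}(x)\,dx=\theta\int q(x|\theta)\ph_{m,k}(x)\,dx$ for all
$\theta$. Thus $B$ and $c$ have the unbiased estimators
\[
\h B_{j,k}=\frac1n\sum_{i=1}^n\ph_{m,j}(X_i)\ph_{m,k}(X_i),\qquad
\h c_k=\frac1n\sum_{i=1}^nu_{m,k}(X_i).
\]
The EB estimator of $t(y)$ at level $m$ is
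\begin{equation}\label{est}
\h t_m=\sum_{k\in K}(A_m^{-1}\h c\,)_k\,\ph_{m,k}(y),\qquad
A_m=\h B+\delta_mI,\qquad \delta_m=(2^m/n)^{1/2}.
\end{equation}
Since $\h B$ is nonnegative definite, $\|A_m^{-1}\|\le\delta_m^{-1}$ for every
sample.

\section{Estimation error at a given resolution level}\label{sec:err}

\subsection{Assumptions and the range of levels}

Put $\gamma_m^2=\sum_{k\in K}\int u_{m,k}^2(x)\,dx$. We work under two
assumptions.

\medskip\noindent
{\bf Assumption A1.} The density $p$ is bounded and $p(y)>0$. For some
$0<r\le s$, the functions $p$ and $\Psi$ are $r$ times continuously
differentiable near $y$. For noninteger $r$, this means that the derivatives of
order $\lfloor r\rfloor$ are H\"older continuous with exponent
$r-\lfloor r\rfloor$.

\medskip\noindent
{\bf Assumption A2.} There are constants $\alpha$, $C_\gamma$ and $C_u$ such
that, for all large $m$ and all $k\in K$,
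\[
\gamma_m^2\le C_\gamma2^{\alpha m},\qquad
\|u_{m,k}\|_\infty\le C_u2^{m/2}\gamma_m .
\]

The candidate levels are $\cM=\{m\in\ZZ: m_1\le m\le m_n\}$, where
\begin{equation}\label{levels}
2^{m_1}\asymp\log n,\qquad 2^{m_n}(1+\gamma_{m_n}^2)\asymp n/\log^2n .
\end{equation}
Denote
\[
\eps_m=(2^mn^{-1}\log n)^{1/2},\qquad \rho_m=(1+\gamma_m^2)^{1/2}\eps_m .
\]
Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and stand for bounds
that are \emph{nonrandom and uniform in $m\in\cM$}. By \eqref{levels}, we have
$2^{-m}=o(1)$, $\eps_m=o(1)$ and $|\cM|=O(\log n)$. Also, $\delta_m=o(\eps_m)$.

\subsection{The error on a single event}

Set $\tau=4\|p\|_\infty^{1/2}$. Let $\Omega_n$ be the event that, for all
$m\in\cM$ and $j,k\in K$,
\begin{equation}\label{event}
|\h B_{j,k}-B_{j,k}|\le\tau\|\ph\|_\infty\eps_m,\qquad
2^{m/2}|\h c_k-c_k|\le\tau\gamma_m\eps_m .
\end{equation}

\begin{lemma}\label{lem:event}
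Under Assumptions A1 and A2, $\PP(\Omega_n^c)=O(n^{-4}\log n)$.
\end{lemma}

No further probability estimate is needed. The next lemma is deterministic and
involves the constant
\[
\lambda_0=\tau\,C_\ph\sqrt M\,\bigl(p(y)+M\|\ph\|_\infty|\Psi(y)|\bigr).
\]

\begin{lemma}\label{lem:error}
Under Assumptions A1 and A2, there is a constant $C_1>0$ such that, on
$\Omega_n$ and for all $m\in\cM$,
\[
\|A_m^{-1}\|=\frac1{p(y)}+o(1),\qquad
|\h t_m-t(y)|\le\Bigl(\frac{\lambda_0}{p^2(y)}+o(1)\Bigr)\rho_m+C_12^{-mr}.
\]
\end{lemma}

The idea is that the coefficients of a Taylor polynomial of $t$ nearly solve the
empirical system, except in the rows at the edge of $K$, where the expansion has
been cut off. Those rows have little influence on $\h t_m$. Indeed, $A_m$ is a
band matrix close to $p(y)I$, and it takes at least $s$ steps along the band to
get from $K_0$ to the edge.

\section{Selection of the resolution level by Lepski's method}\label{sec:lep}

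For $\lambda>0$, the rule of BP is
\begin{equation}\label{rule}
\begin{gathered}
\h m=\min\bigl\{m\in\cM:\ |\h t_m-\h t_j|\le T_{m,j}
\text{ for all } j\in\cM,\ j\ge m\bigr\},\\
T_{m,j}=\lambda\bigl(\|A_m^{-1}\|^2+\|A_j^{-1}\|^2\bigr)\rho_j .
\end{gathered}
\end{equation}
The set in \eqref{rule} always contains $m_n$. With $\nu_1,\nu_2>0$ and
$\nu_1+\nu_2<1$, their choice of $\lambda$ is
\begin{equation}\label{lamBP}
\begin{gathered}
\lambda=16\,C_\ph\|p\|_\infty^{1/2}\sqrt M\,D+1,\\
D=\|p\|_\infty+\frac{\|\Psi\|_\infty\|\ph\|_\infty M^{3/2}}{(1-\nu_1)^{1/2}}
+\frac{16\|\Psi\|_\infty\|\ph\|_\infty^2\|p\|_\infty^{3/2}M^{7/2}}{1-\nu_2}.
\end{gathered}
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions A1 and A2 hold and put $\alpha_+=\max(\alpha,0)$. There are
constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all
$\lambda\ge2\lambda_0$,
\begin{equation}\label{rate}
\EE|\h t_{\h m}-t(y)|^2\le
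C\lambda^2\Bigl(\frac{\log n}{n}\Bigr)^{\frac{2r}{2r+1+\alpha_+}} .
\end{equation}
In particular, if $\lambda$ is the (finite) constant \eqref{lamBP}, then
\begin{equation}\label{rateBP}
\EE|\h t_{\h m}-t(y)|^2=O\Bigl(n^{-\frac{2r}{2r+1+\alpha_+}}\log n\Bigr).
\end{equation}
\end{theorem}

\begin{remark}{\rm
Relation \eqref{rateBP} is Theorem~3 of BP. The conditions $p(y)>0$ and
$1/2\le r\le s-1$ are stated in their Theorem~1 and used again in the proof of
their Theorem~3. They imply $s\ge2$, and $p$ must be bounded for \eqref{lamBP} to
be finite. So our assumptions are no stronger than theirs.

The size of $K$ can drop from $M$ to $M-1$ at some levels, and either number may
be used in \eqref{lamBP}. Indeed, $1=(\int\ph)^2\le L$ gives $M\ge5$, so the
smaller number still yields $\lambda\ge4(4/5)^{3/2}\lambda_0>2\lambda_0$.}
\end{remark}

\begin{remark}{\rm
The constant \eqref{lamBP} depends on the unknown $p$ and $\Psi$. Since $C$ and
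$n_0$ do not depend on $\lambda$, one may take $\lambda=\log\log n$ instead. The
estimator is then computable from the data. It still satisfies \eqref{rateBP},
because the power of $\log n$ in \eqref{rate} is less than one.}
\end{remark}

\begin{example}{\bf Normal distribution.}
{\rm Let $q(\cdot|\theta)$ be the $N(\theta,\sigma^2)$ density, let
$\int|\theta|g(\theta)\,d\theta<\infty$, and let $\ph$ be continuously
differentiable. Integration by parts gives
$u_{m,k}(x)=x\ph_{m,k}(x)-\sigma^2\ph_{m,k}'(x)$. Hence $\gamma_m\asymp2^m$ and
$\|u_{m,k}\|_\infty=O(2^{3m/2})$, which is A2 with $\alpha=2$. The functions $p$
and $\Psi$ are infinitely differentiable and $p$ is bounded and positive, so A1
holds with $r=s$. For fixed $\lambda\ge2\lambda_0$, the risk is
$O\bigl((\log n/n)^{2s/(2s+3)}\bigr)$.}
\end{example}

\section{Lower bounds for the risk}\label{sec:low}

Theorem~2 of BP complements \eqref{rateBP} with a minimax lower bound, obtained
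by the classical two-point method. It plays no part in Theorem~\ref{th:main}.
For completeness, and with no claim of novelty, we record what that method
gives. Subscripts on $p$, $\Psi$, $t$ and $\EE$ indicate the prior.

\begin{proposition}\label{prop:low}
Let $R,\zeta,c_0>0$ and $r_2\ge0$, and let $\eta$ be a bounded function that
vanishes outside $(-1,1)$. Suppose that a class $\mathcal G$ of prior densities
contains $g_0$, with $p_0$ continuous and positive at $y$. Suppose that, for each
small $h>0$, it also contains $g_h$ with
\begin{gather*}
p_h(x)=p_0(x)+\zeta h^R\eta\bigl((x-y)/h\bigr),\qquad
\Psi_h(y)=\Psi_0(y)+\zeta h^R\omega_h,\\
|\omega_h-t_0(y)\eta(0)|\ge c_0h^{-r_2}.
\end{gather*}
Then, for some $c_1>0$ and all large $n$,
\[
\inf_{\h t}\sup_{g\in\mathcal G}\EE|\h t-t(y)|^2\ge
c_1n^{-\frac{2R-2r_2}{2R+1}} .
\]
\end{proposition}

With $R=\max(r,r_1)$ in the notation of BP, this is their rate, but we do not
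claim their Theorem~2 as printed. That statement assumes only the upper bound
$|\omega_h|\le C_0h^{-r_2}$. This hypothesis survives any increase of $r_2$,
while the conclusion becomes arbitrarily strong. Their proof uses a bound from
below, and it also needs the perturbed prior to be a density in the class. We
have made both requirements explicit.

\section{Discussion}\label{sec:disc}

Three changes shorten the proof of Theorem~\ref{th:main}. First, BP compare
$A_m^{-1}\h c$ with $B^{-1}c$, and then compare the fit given by $B^{-1}c$ with
$t$. The former step calls for bounds on $A_m^{-1}-B^{-1}$ (their Lemmas~3
and~6), and the latter for expansions of $B$ and $c$ to order $r$ (their
Lemma~1). Identity \eqref{identity} below replaces both steps, and $B$ is never
inverted.

Second, BP treat the event that $\h m$ is too large by the Cauchy--Schwarz
inequality. This requires fourth moments of every $\h t_m$, and hence eighth
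moments of $\h B$ and $\h c$ (their Lemmas~4 and~8). We use the fact that rule
\eqref{rule} itself keeps $|\h t_{\h m}|$ below a multiple of $\lambda n$ for
every sample. Their mean square bound (Lemma~2) is not needed either.

Third, we compare $\h m$ with the minimizer of a bound that already contains the
logarithm. Minimality alone shows that this level passes all the tests in
\eqref{rule}, even if $\rho_m$ is not monotone in $m$. This choice also accounts
for the smaller power of $\log n$ in \eqref{rate}.

\section{Proofs}\label{sec:proofs}

Throughout this section, $n$ is sufficiently large.

\bigskip\noindent
{\bf Proof of Lemma~\ref{lem:event}.}
Bernstein's inequality states that, for i.i.d.\ centered variables $Y_i$ with
$\EE Y_i^2\le\sigma^2$ and $|Y_i|\le U$, and for $z>0$,
\[
\PP\Bigl(\Bigl|\frac1n\sum_{i=1}^nY_i\Bigr|>z\Bigr)\le
2\exp\Bigl(-\frac{nz^2}{2\sigma^2+2Uz/3}\Bigr).
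\]
Apply it with $z=\tau\eps_m$ and $Y_i=f(X_i)-\EE f(X_i)$, where
$f=\ph_{m,j}\ph_{m,k}/\|\ph\|_\infty$ or $f=2^{m/2}u_{m,k}/\gamma_m$. (If
$\gamma_m=0$, the second inequality in \eqref{event} is trivial.) In both cases
$\int f^2\le2^m$ and $\|f\|_\infty=O(2^m)$, so we may take
$\sigma^2=2^m\|p\|_\infty$ and $U=O(2^m)$. Each inequality in \eqref{event}
therefore fails with probability at most
\[
2\exp\Bigl(-\frac{16\|p\|_\infty\log n}{2\|p\|_\infty+O(\eps_m)}\Bigr)
\le2n^{-4},
\]
and there are $O(\log n)$ of them. \done

\noindent
{\bf Proof of Lemma~\ref{lem:error}.}
Write $A=A_m$. Let $Q$ be the Taylor polynomial of $t=\Psi/p$ at $y$ of degree
$\lceil r\rceil-1\le s-1$. The functions $\ph_{m,k}$, $k\in K$, vanish outside
the interval $|x-y|\le(s+1)L2^{-m}$. On that interval, A1 and the inequality
$r/s\le\min(r,1)$ give
\begin{equation}\label{taylor}
t(x)-Q(x)=O(2^{-mr}),\qquad p(x)-p(y)=O(2^{-mr/s}).
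\end{equation}
Put $v_k=\ph(2^my-k)$ and $b_k=\int Q(2^{-m}x)\ph(x-k)\,dx$. By \eqref{repro},
\begin{equation}\label{Qexp}
\sum_{k\in\ZZ}b_k\,\ph(2^mx-k)=Q(x).
\end{equation}
Regard $v$ and $b$ as vectors indexed by $K$. Then $\|v\|\le C_\ph$, and
$b_k=t(y)+o(1)$ because $\int\ph=1$. Since $v_k=0$ outside $K_0$, formula
\eqref{Qexp} at $x=y$ reads $v^Tb=t(y)$. Let $w=A^{-1}v$. Then
$\h t_m=2^{m/2}w^T\h c$ and $t(y)=w^TAb$, so
\begin{equation}\label{identity}
\h t_m-t(y)=w^T\xi+w^Te,\qquad
\xi=2^{m/2}(\h c-c)-(A-B)b,\qquad e=2^{m/2}c-Bb .
\end{equation}

\medskip\noindent
\emph{The weights.}
By \eqref{event} and $\delta_m=o(\eps_m)$,
\begin{equation}\label{AB}
\|A-B\|\le\bigl(\tau M\|\ph\|_\infty+o(1)\bigr)\eps_m .
\end{equation}
By orthonormality and \eqref{taylor}, $\|B-p(y)I\|=O(2^{-mr/s})$. Hence the
matrix $N=I-A/p(y)$ satisfies $\|N\|=O(2^{-mr/s}+\eps_m)=o(1)$. This proves the
first claim of the lemma and gives
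\[
\|w\|\le\frac{C_\ph}{p(y)}+o(1),\qquad w=\frac1{p(y)}\sum_{i\ge0}N^iv .
\]
If $|j-k|>L$, then $\ph_{m,j}\ph_{m,k}\equiv0$ and so $N_{j,k}=0$. By induction,
$N^iv$ vanishes outside $K_i$ for $i<s$. Only the terms with $i\ge s$ therefore
contribute to $w_k$ when $k\notin K_{s-1}$. As $s\ge2$,
\begin{equation}\label{edge}
|w_k|=O(\|N\|^s)=O(2^{-mr}+\eps_m^s)=O(2^{-mr})+o(\rho_m),\qquad
k\in K\setminus K_{s-1}.
\end{equation}

\medskip\noindent
\emph{The systematic term.}
Since $\Psi=tp$,
\[
e_k=2^m\int\ph(2^mx-k)\Bigl[t(x)-\sum_{l\in K}b_l\,\ph(2^mx-l)\Bigr]p(x)\,dx .
\]
The bracket is bounded on the support of $\ph_{m,k}$, so $e_k=O(1)$ for all
$k\in K$. If $k\in K_{s-1}$, every $l$ with $|l-k|\le L$ belongs to $K$. By
\eqref{Qexp}, the bracket then equals $t(x)-Q(x)$ on that support, and
$e_k=O(2^{-mr})$. Using $\|w\|=O(1)$ on $K_{s-1}$ and \eqref{edge} on the rest of
$K$, we obtain
\[
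|w^Te|=O(2^{-mr})+o(\rho_m).
\]

\medskip\noindent
\emph{The random term.}
By \eqref{event}, \eqref{AB} and $\|b\|\le\sqrt M\,|t(y)|+o(1)$,
\[
|w^T\xi|\le\Bigl(\frac{C_\ph}{p(y)}+o(1)\Bigr)\,
\tau\sqrt M\,\bigl(\gamma_m+M\|\ph\|_\infty|t(y)|+o(1)\bigr)\eps_m
\le\Bigl(\frac{\lambda_0}{p^2(y)}+o(1)\Bigr)\rho_m ,
\]
because $\gamma_m\eps_m\le\rho_m$ and $\eps_m\le\rho_m$. Substituting the last
two bounds in \eqref{identity} proves the lemma. \done

\noindent
{\bf Proof of Theorem~\ref{th:main}.}
None of the implied constants below depends on $\lambda\ge2\lambda_0$.

\medskip\noindent
\emph{The error on $\Omega_n$.}
Let $\kappa=3\lambda_0/(2p^2(y))$. By Lemma~\ref{lem:error}, for all
$m,j\in\cM$,
\begin{equation}\label{two}
|\h t_m-t(y)|\le\kappa\rho_m+C_12^{-mr},\qquad
2\kappa\rho_j\le T_{m,j}\le3\lambda\rho_j/p^2(y).
\end{equation}
Let $m_*$ minimize over $\cM$ the function
\[
F(m)=\kappa\rho_m+H2^{-mr},\qquad H=2C_1/(1-2^{-r}).
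\]
For $j>m_*$ in $\cM$ we have
$F(m_*)\le F(j)\le\kappa\rho_j+H2^{-r}2^{-m_*r}$, that is,
$\kappa\rho_{m_*}+2C_12^{-m_*r}\le\kappa\rho_j$. Hence, by \eqref{two},
\[
|\h t_{m_*}-\h t_j|\le\kappa\rho_{m_*}+2C_12^{-m_*r}+\kappa\rho_j
\le2\kappa\rho_j\le T_{m_*,j}.
\]
Thus $\h m\le m_*$. Taking $j=m_*$ in \eqref{rule} and using \eqref{two} again,
we get
\[
|\h t_{\h m}-t(y)|\le T_{\h m,m_*}+|\h t_{m_*}-t(y)|
=O\bigl(\lambda F(m_*)\bigr).
\]

\medskip\noindent
\emph{The error outside $\Omega_n$.}
For any sample, $\|A_m^{-1}\|\le\delta_m^{-1}\le\sqrt n$. So
$T_{m,j}\le2\lambda n\rho_j$ and, by \eqref{est} and A2,
\[
|\h t_m|\le2^{m/2}C_\ph\,\delta_m^{-1}\sqrt M\,C_u2^{m/2}\gamma_m=O(n\rho_m).
\]
Take $j=m_n$ in \eqref{rule}. Since $\rho_{m_n}=o(1)$ by \eqref{levels},
\[
|\h t_{\h m}-t(y)|\le T_{\h m,m_n}+|\h t_{m_n}|+|t(y)|=O(\lambda n).
\]

\medskip\noindent
\emph{The risk.}
By Lemma~\ref{lem:event} and the inequality $F^2(m_*)\ge\kappa^2/n$,
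\[
\EE|\h t_{\h m}-t(y)|^2
=O\bigl(\lambda^2F^2(m_*)+\lambda^2n^{-2}\log n\bigr)
=O\bigl(\lambda^2F^2(m_*)\bigr).
\]
By A2, $1+\gamma_m^2=O(2^{m\alpha_+})$, so \eqref{levels} gives
$n/\log^2n=O(2^{m_n(1+\alpha_+)})$. Therefore $\cM$ contains a level $m$ with
$2^m\asymp(n/\log n)^{1/(2r+1+\alpha_+)}$. At this level $\rho_m=O(2^{-mr})$, so
$F(m_*)\le F(m)=O(2^{-mr})$, which proves \eqref{rate}. Finally,
$D\ge p(y)+M\|\ph\|_\infty|\Psi(y)|$. The constant \eqref{lamBP} is thus at least
$4\lambda_0$, and \eqref{rateBP} follows. \done

\noindent
{\bf Proof of Proposition~\ref{prop:low}.}
We use the Cauchy--Schwarz form of the two-point method, as in Brown and Low
(1996). Let $h=n^{-1/(2R+1)}$ and $Z=\prod_{i\le n}p_h(X_i)/p_0(X_i)$. Then
\[
\EE_0Z^2=\Bigl(1+\int_{y-h}^{y+h}\frac{(p_h-p_0)^2}{p_0}\Bigr)^n
=\bigl(1+O(h^{2R+1})\bigr)^n=O(1).
\]
If an estimator $\h t$ has risk at most $\Delta$ under both $g_0$ and $g_h$, then
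\[
\frac{\zeta c_0h^{R-r_2}}{p_h(y)}\le|t_h(y)-t_0(y)|
\le\EE_h|\h t-t_h(y)|+\EE_0\bigl[Z\,|\h t-t_0(y)|\bigr]
\le\bigl(1+(\EE_0Z^2)^{1/2}\bigr)\sqrt\Delta .
\]
Since $p_h(y)\to p_0(y)>0$, the claim follows. \done

\begin{thebibliography}{99}

\bibitem{BC} Benhaddou, R., Connell, M. (2021).
Nonparametric empirical Bayes estimation based on generalized Laguerre series.
arXiv:2112.09050.

\bibitem{BP} Benhaddou, R., Pensky, M. (2013).
Adaptive nonparametric empirical Bayes estimation via wavelet series: the minimax
study. {\it J. Statist. Plann. Inference}, {\bf 143}.
Statement numbers refer to the preprint arXiv:1205.0990 (2012).

\bibitem{BL} Brown, L.D., Low, M.G. (1996).
A constrained risk inequality with applications to nonparametric functional
estimation. {\it Ann. Statist.}, {\bf 24}, 2524--2535.

\bibitem{DMS} Demko, S., Moss, W.F., Smith, P.W. (1984).
Decay rates for inverses of band matrices.
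{\it Math. Comp.}, {\bf 43}, 491--499.

\bibitem{Ga} Ga\"iffas, S. (2005).
On pointwise adaptive curve estimation with a degenerate random design.
arXiv:math/0503715.

\bibitem{GN} Goldenshluger, A., Nemirovski, A. (1997).
On spatially adaptive estimation of nonparametric regression.
{\it Math. Methods Statist.}, {\bf 6}, 135--170.

\bibitem{Le} Lepski, O.V. (1991).
Asymptotically minimax adaptive estimation. I: Upper bounds. Optimally adaptive
estimates. {\it Theory Probab. Appl.}, {\bf 36}.

\bibitem{LMS} Lepski, O.V., Mammen, E., Spokoiny, V.G. (1997).
Optimal spatial adaptation to inhomogeneous smoothness: an approach based on
kernel estimates with variable bandwidth selectors.
{\it Ann. Statist.}, {\bf 25}, 929--947.

\bibitem{Ma} Math\'e, P. (2006).
The Lepskii principle revisited. {\it Inverse Problems}, {\bf 22}, L11--L15.

\bibitem{PA} Pensky, M., Alotaibi, M. (2005).
Generalization of linear empirical Bayes estimation via wavelet series.
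{\it Statist. Decisions}, {\bf 23}, 181--198.

\bibitem{PN} Pensky, M., Ni, P. (2000).
Extended linear empirical Bayes estimation.
{\it Comm. Statist. Theory Methods}, {\bf 29}, 579--592.

\bibitem{R55} Robbins, H. (1955).
An empirical Bayes approach to statistics.
{\it Proc. Third Berkeley Symp. Math. Statist. Probab.}, {\bf 1}, 157--163.

\bibitem{R83} Robbins, H. (1983).
Some thoughts on empirical Bayes estimation.
{\it Ann. Statist.}, {\bf 11}, 713--723.

\end{thebibliography}
\end{document}
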